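# Tight Lifetime Bounds for Wirelessly Charged Sensor Networks Whose Batteries Hold at Least Two Charges

Claude

*Autonomous unpublished manuscript*

**Abstract**—A base station can prolong the life of a sensor network by beaming energy to one node in each time slot. For constant consumption and charging rates, Du, Fischione and Xiao proved that a greedy schedule maximizes the lifetime when the batteries are infinite. This paper treats finite batteries in the same model. If every battery holds two charges and initially has room for one, a deadline rule attains the infinite-battery optimum exactly. If every battery holds $\beta\ge2$ charges and the initial energies are arbitrary, a new algorithm attains the fraction $(\beta-2)/(\beta-1)$ of that optimum, rounded down. For every $\beta\ge2$, no larger fraction can be guaranteed by any schedule. We also bound what algorithms can guarantee relative to the finite-battery optimum, in time polynomial in the input length and the infinite-battery lifetime. Unless P = NP, they cannot guarantee a fraction above $\beta/(\beta+1)$ when $\beta\ge2$, or any positive constant fraction when $\beta<2$.

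## I. INTRODUCTION

A wireless sensor network (WSN) is useful only while its nodes have energy. Wireless energy transfer (WET) lets a base station replenish the nodes remotely. A narrow beam reaches one node at a time, so the order of charging determines when the first node dies.

Du, Fischione and Xiao [1] formulated this scheduling problem for constant consumption and charging rates. Their main theorem concerns *overloaded* networks, which consume more than the beam can supply. It states that greedy-based charging (GBC), which serves the node with the shortest residual lifetime, is optimal if all batteries are infinite. Their corollaries for finite batteries require either that the computed schedule happens to avoid overflow, or that every node consumes at least a whole charge per slot.

Finite batteries create a conflict. Charging a nearly full node spills energy, while waiting for it to drain may leave slots unused. We determine exactly how much lifetime this can cost in the worst case, when every battery holds at least $\beta\ge2$ charges. Let $T^*$ and $T_\infty$ be the optimal lifetimes with the actual batteries and with infinite ones. The contributions, all in the model of [1], are the following.

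- If every battery holds two charges and initially has room for one, a deadline rule attains $T^*=T_\infty$ (Theorem 1). Neither constant can be lowered. This contains the main theorem of [1]. Under the same assumptions, GBC can be arbitrarily far from optimal (Proposition 2).
- For overloaded networks with $\beta\ge2$ and arbitrary initial energies, we give an algorithm whose lifetime is at least
$$\left\lfloor \frac{\beta-2}{\beta-1}\,T_\infty\right\rfloor .$$
This is the main result (Theorem 2). The fraction is best possible for every $\beta\ge2$ (Theorem 3).
- Unless P = NP, an algorithm that is polynomial in the input length and $T_\infty$ cannot guarantee a fraction of $T^*$ above $\beta/(\beta+1)$ for $\beta\ge2$. It cannot guarantee any positive constant fraction for $\beta<2$ (Theorem 4). Thus, even against $T^*$, our relative loss $1/(\beta-1)$ is optimal to first order as $\beta$ grows.

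Section II reviews earlier work, and Section III sets up the model. Section IV presents the algorithm and its guarantees. Section V proves the limits on performance, and Section VI concludes.

## II. RELATED WORKS

The closest work on WET is [1]. Other studies seek long or infinite lifetimes by choosing the route of a mobile charger [2], or by optimizing beamforming together with data routing [3]. Here the only decision is which node receives each slot.

With infinite batteries, GBC is Jackson's earliest-due-date rule [4]. With finite batteries, the problem is a form of the *fixed-rate cup game*, in which the empty part of a battery is the water in a cup. For total rate at most one, it is well known that a capacity of two units suffices. Versions of this fact appear in the chairman assignment problem [5], in buffer management [6] and in proportionate-fair scheduling [7].

Kuszmaul [8, Theorem 4.1] gives a short proof for the Deadline-Driven Strategy, which descends from the work of Liu and Layland [9]. The basic version of our algorithm is this strategy with unequal capacities. Lemma 1 adapts the busy-interval argument of [8], [9], and the functions $P$ and $Q$ below are demand bounds in the sense of [10]. These works concern perpetual operation without overload. In an overloaded network every schedule fails, and the issue is how long failure can be delayed. The overflow allowances and the time-shift argument of Theorem 2 address this issue and are, to our knowledge, new.

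If one charge always fills a battery, perpetual operation is pinwheel scheduling [11]. That problem was recently shown to be NP-hard [12] and PSPACE-complete [13], and its finite variant 2-Visits is strongly NP-complete [14]. These results rely on a visit resetting a task completely, which corresponds to a battery of at most one charge. Theorem 4 concerns batteries of almost two charges, and of arbitrarily many. The idea of encoding the matching problem of Yu, Hoogeveen and Lenstra [15] by pairs of operations on the same task comes from [14], [15].

## III. PROBLEM FORMULATION

There are $N$ nodes and slots $t=0,1,\dots$, where slot $t$ runs from time $t$ to time $t+1$. Node $i$ has capacity $B_i\le\infty$ and finite initial energy $E_i(0)\in[0,B_i]$. It consumes $f_i>0$ per slot and receives $\alpha_i>0$ from a charge. A schedule chooses $x_i(t)\in\{0,1\}$ with $\sum_i x_i(t)\le1$, and
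$$E_i(t+1)=\min\{E_i(t)+\alpha_ix_i(t),B_i\}-f_i. \tag{1}$$

We measure each node's energy in units of its own charge. Put $r_i=f_i/\alpha_i$, $b_i=B_i/\alpha_i$, $e_i(t)=E_i(t)/\alpha_i$ and $e_i=e_i(0)$. Then
$$e_i(t+1)=\min\{e_i(t)+x_i(t),b_i\}-r_i. \tag{2}$$
The *lifetime* of a schedule is the supremum of the integers $T$ such that $e_i(t)\ge0$ for all $i$ and all $t\le T$. The problem is to maximize it. The optimum is $T^*$, and it becomes $T_\infty$ when every $b_i$ is replaced by $\infty$.

Write $R_A=\sum_{i\in A}r_i$ for a set $A$ of nodes, and $R$ for the sum over all nodes. The network is *overloaded* if $R>1$.

Let $X_i(t)$ be the number of charges of node $i$ before time $t$, and let $W_i(t)$ be the energy it has lost to overflow. Then
$$e_i(t)=e_i+X_i(t)-W_i(t)-r_it. \tag{3}$$
In particular, $T_\infty\le\sum_ie_i/(R-1)$ when $R>1$.

The *expiry* of node $i$ is $\delta_i(t)=t+e_i(t)/r_i$. It changes only when the node is charged, and it never decreases. A charge in slot $t$ gives
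$$\delta_i(t+1)=\min\{\delta_i(t)+1/r_i,\ t+b_i/r_i\}. \tag{4}$$
To stay alive, a node must receive its next charge *on time*, that is, in a slot whose index is at most its current expiry.

With $y^+=\max\{y,0\}$, define
$$P_i(t)=\lceil r_it-e_i\rceil^+,\qquad P(t)=\sum_iP_i(t). \tag{5}$$
Thus $P_i(t)$ counts the *nominal deadlines* $(e_i+m)/r_i$, $m=0,1,\dots$, that are smaller than $t$. These are the successive expiries of a node that never overflows. The following is the standard feasibility criterion for Jackson's rule.

**Proposition 1:** $T^*\le T_\infty=\sup\{T\in\mathbb Z_{\ge0}: P(t)\le t\text{ for }t=0,\dots,T\}$.

*Proof:* By (3), survival at time $t$ requires $X_i(t)\ge P_i(t)$ for all $i$, whatever the capacities. Hence it requires $P(t)\le t$. Conversely, with infinite batteries, perform the charges in order of nominal deadline. If $P(t)\le t$, all charges with deadline below $t$ occur before time $t$, so every node is alive at that time. ∎

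GBC always charges a node of least expiry. No fixed battery size makes this rule safe.

**Proposition 2:** For every $\beta\ge2$, there are overloaded networks with $b_i=\beta$ and $e_i=\beta-1$ on which the lifetime of GBC is an arbitrarily small fraction of $T_\infty$.

*Proof:* Take one fast node of rate $1/2$ and $m>2\beta+1$ slow nodes of rate $(1/2+\eta)/m$, where $\eta>0$. Since $e_i\ge1$, we have $P(t)\le(1+\eta)t$. As $P(t)$ is an integer, $P(t)\le t$ for $t<1/\eta$. So $T_\infty\to\infty$ as $\eta\to0$.

The slow nodes share an initial expiry $d\le2m(\beta-1)$. At time $t$, the fast node has expiry at most $t+2\beta$. Hence GBC charges no slow node before slot $d-2\beta$. There are at most $2\beta+1<m$ slots in $[d-2\beta,d]$, so the lifetime of GBC is at most $d$. ∎

Theorem 1 will show that $T^*=T_\infty$ on these networks.

## IV. SOLUTION METHOD

Algorithm 1 gives priority to nodes that can store a whole charge and need one before a horizon $H$. When there is no such node, it may charge a node $i$ in a designated set $S$, provided that the total overflow of this node stays within an allowance $w_i$.

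---

**Algorithm 1** Allowance-based charging (ABC)

**Input:** the network, a horizon $H$, a set $S$, and allowances $w_i\ge0$ for $i\in S$.

In each slot $t<H$:

1. Let $C=\{i: e_i(t)\le b_i-1\text{ and }\delta_i(t)<H\}$.
2. If $C\ne\emptyset$, charge a node of $C$ with least expiry. Call this charge *regular*.
3. Otherwise, if some $i\in S$ satisfies $X_i(t)+1\le b_i-e_i+r_it+w_i$, charge one such node.
4. Otherwise, stay idle.

---

Ties are broken arbitrarily. A slot costs $O(N)$ arithmetic operations, and regular charges never overflow. The *basic version* has $H=\infty$ and $S=\emptyset$. For infinite batteries, it coincides with GBC.

We first describe how ABC can fail early.

**Lemma 1:** Suppose that $t\le\min\{H,T_\infty\}$ is the first time at which some node $j$ has $e_j(t)<0$ under ABC. Then there is a slot $s<t$ with the following properties, where $\ell=t-s$.

(i) Each slot $s+1,\dots,t-1$ carries a regular charge to a node whose expiry before that charge is below $t$.

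(ii) There are a nonempty set $U$ and positive integers $k_i$, $i\in U$, such that $\sum_{i\in U}k_i=\ell$ and
$$e_i(s)>b_i-1,\qquad k_i<r_i\ell-b_i+2\qquad(i\in U). \tag{6}$$

*Proof:* Call a slot *urgent* if it carries a regular charge to a node with expiry below $t$. Suppose that all slots before $t$ are urgent. Then there is no overflow, $X_i(t)\le P_i(t)$ for every $i$, and $X_j(t)<P_j(t)$. Summing gives $t<P(t)$, contrary to Proposition 1.

Let $s$ be the last slot before $t$ that is not urgent. This gives (i). Let $k_i$ be the number of charges of node $i$ in slots $s+1,\dots,t-1$, increased by one if $i=j$. Let $U=\{i:k_i\ge1\}$. The $k_i$ sum to $\ell$.

Expiries never decrease, so every $i\in U$ has $\delta_i(s)<t\le H$. If also $e_i(s)\le b_i-1$, then $i\in C$ in slot $s$, and that slot would be urgent. Hence $e_i(s)>b_i-1$.

After the first $k_i-1$ charges of node $i$ following slot $s$, its expiry is still below $t$. Each of these charges adds $1/r_i$ to the expiry. Therefore $e_i(s)+k_i-1<r_i\ell$, which completes (6). ∎

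### A. Solution for batteries with initial room

**Theorem 1:** The basic version of ABC has lifetime $T^*=T_\infty$ under any one of these conditions:

(a) $B_i\ge\max\{2\alpha_i,\ E_i(0)+\alpha_i\}$ for all $i$;

(b) $B_i\ge E_i(0)+\alpha_i+f_i$ for all $i$;

(c) $B_i\ge2\alpha_i$ for all $i$, and $R\le1$.

*Proof:* Suppose that the first failure occurs at a time $t\le T_\infty$, and apply Lemma 1. If all $b_i\ge2$, summing the second inequality of (6) gives $\ell<R_U\ell$. So $R_U>1$, which contradicts (c).

Under (a), we also have $e_i(s)>b_i-1\ge e_i$ for $i\in U$. By (3), $X_i(s)>r_is$. Hence
$$s\ge\sum_{i\in U}X_i(s)>R_Us\ge s,$$
a contradiction.

Under (b), (6) gives $k_i-1<r_i(\ell-1)-e_i$, so $k_i\le P_i(\ell-1)$. Then $P(\ell-1)\ge\ell$, contrary to Proposition 1. ∎

Setting $B_i=\infty$ in (a) recovers [1, Theorem 1]. For batteries of at least two charges, (a) also shows that the hypothesis $\alpha_i\le f_i$ of [1, Corollary 2] is unnecessary once GBC is replaced by ABC. Case (c) is essentially the known result [8], and we include it for completeness.

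*Remark 1:* Both constants in (a) are sharp.

For the first, we adapt the usual two-rate example (see [8]). Let $1\le\beta<2$ and $\beta/2<r_1<1$. Put $r_2=1-r_1$, $(e_1,b_1)=(\beta-1,\beta)$ and $(e_2,b_2)=(1,2)$. Then $P(t)<t+1$, so $T_\infty=\infty$. However, $e_1(t)\le\beta-r_1<r_1$ for $t\ge1$. Node 1 therefore needs every slot after slot 0, and node 2 dies.

For the second, take one node with $r_1=2$, an integer $e_1\ge2$, and $e_1\le b_1<e_1+1$. Reaching time $T_\infty=e_1$ requires storing a whole charge in every slot. This is impossible in slot 0.

### B. Solution for arbitrary initial energies

Assume now that $b_i\ge\beta\ge2$ for all $i$. By Theorem 1(c), only the case $R>1$ remains, and then $T_\infty$ is finite. Define
$$Q(\ell)=\sum_i\lceil r_i\ell-b_i+1\rceil^+,$$
where an infinite battery contributes zero. By (6), the integer $\ell$ of Lemma 1 satisfies $Q(\ell)\ge\ell$.

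If no integer $\ell\in[1,T_\infty]$ has $Q(\ell)\ge\ell$, we take $H=T_\infty$ and $S=\emptyset$. Otherwise, let $L$ be the least such integer, and put
$$S=\{i:r_iL>b_i-1\}.$$
This set is nonempty. From $L\le Q(L)<\sum_{i\in S}(r_iL-b_i+2)$ we obtain
$$(R_S-1)L>(\beta-2)|S|\ge0. \tag{7}$$
So $R_S>1$, and we may choose
$$\tau=\left\lceil\frac{|S|}{R_S-1}\right\rceil,\qquad w_i=r_i\tau-\lfloor r_i\tau\rfloor,\qquad H=\max\{L-1,\ T_\infty-\tau\}. \tag{8}$$

To see the reason for these allowances, note that losing $w_i$ has the same effect as ageing by $\tau$ slots while receiving $\lfloor r_i\tau\rfloor$ charges. All the losses therefore correspond to one common shift in time. This lets us compare the actual network with the infinite-battery network $\tau$ slots later, with no rounding error at the individual nodes.

**Theorem 2:** Let $R>1$ and $B_i\ge\beta\alpha_i$ for all $i$, where $\beta\ge2$ is real. For arbitrary initial energies, ABC with the above parameters has lifetime at least
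$$H\ \ge\ \left\lfloor\frac{\beta-2}{\beta-1}\,T_\infty\right\rfloor .$$
The parameters and the schedule are computed in $O(N(T_\infty+1))$ arithmetic operations.

*Proof:* We find $T_\infty$ and $L$ by evaluating $P$ and $Q$ at successive integers, which gives the running time. If $L$ does not exist, Lemma 1 excludes a failure up to time $T_\infty$. So assume that $L$ exists.

Suppose that the first failure occurs at a time $t\le H$, at node $j$. Since $H\le T_\infty$, Lemma 1 provides $s$ and $\ell$. The minimality of $L$ gives $L\le\ell\le t\le H$, and hence $H=T_\infty-\tau$. By the choice of $\tau$,
$$\sum_{i\in S}\lfloor r_iu\rfloor>R_Su-|S|\ge u\qquad\text{for all }u\ge\tau. \tag{9}$$
Define the shifted counts
$$Y_i(u)=\begin{cases}X_i(u)+\lfloor r_i\tau\rfloor,&i\in S,\\ X_i(u),&i\notin S.\end{cases}$$
We reach a contradiction in four steps.

*Step 1: the allowances are respected.* Only line 3 can cause overflow. If node $i$ overflows in slot $u$, then $e_i(u+1)=b_i-r_i$. By (3) and the test in line 3,
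$$W_i(u+1)=e_i+X_i(u)+1-r_iu-b_i\le w_i.$$
Thus $W_i(u)\le w_i$ at all times, and (3) yields
$$e_i(u)\ge e_i+Y_i(u)-r_i(u+\tau)\qquad(i\in S). \tag{10}$$

*Step 2: the shifted counts are large.* We claim that
$$\sum_iY_i(u)\ge u+\tau\qquad(0\le u\le t). \tag{11}$$
For $u=0$, this follows from (9). A slot with a charge increases both sides by one.

If slot $u$ is idle, the test in line 3 fails for every $i\in S$. Since $b_i\ge e_i$, this gives $Y_i(u)+1>r_i(u+\tau)$, so $Y_i(u)\ge\lfloor r_i(u+\tau)\rfloor$. By (9), these integers sum to at least $u+\tau+1$. Hence (11) also holds at time $u+1$.

*Step 3: each count is bounded by a demand.* We first show that $e_i(t)<1$ for every $i\in S$. If node $i$ is charged in one of the slots $s+1,\dots,t-1$, apply Lemma 1(i) to its last such charge. This gives $\delta_i(t)<t+1/r_i$, as required. Otherwise,
$$e_i(t)\le b_i-r_i\ell\le b_i-r_iL<1$$
by the definition of $S$.

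Combining this with $e_j(t)<0$, (10) and integrality gives
$$Y_i(t)+\mathbf 1_{\{i=j\}}\le\lceil r_i(t+\tau)-e_i\rceil\qquad(i\in S). \tag{12}$$

A node outside $S$ never overflows, and it is charged only while its expiry is below $H$. If it is node $j$, its expiry is still below $H$ at time $t$. Therefore
$$Y_i(t)+\mathbf 1_{\{i=j\}}\le P_i(H)\qquad(i\notin S). \tag{13}$$

*Step 4: comparison with infinite batteries.* Put $z=0$ if $t+\tau\ge H$, and $z=H-t>\tau$ otherwise. In both cases, the time $t'=t+\tau+z$ satisfies $H\le t'\le T_\infty$. Also $\sum_{i\in S}\lfloor r_iz\rfloor\ge z$, trivially in the first case and by (9) in the second.

For $i\in S$ we have
$$P_i(t')\ge\lceil r_i(t+\tau)-e_i\rceil+\lfloor r_iz\rfloor,$$
and for $i\notin S$ we have $P_i(t')\ge P_i(H)$. Now (11)–(13) give
$$P(t')\ge\sum_iY_i(t)+1+z\ge t'+1.$$
This contradicts Proposition 1. So the lifetime is at least $H$.

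It remains to bound $H$. Let $G=\lfloor(\beta-2)T_\infty/(\beta-1)\rfloor$. If $G\le L-1$, then $G\le H$. Otherwise $G\ge L\ge1$, so $\beta>2$, and (7) gives
$$T_\infty-G\ \ge\ \frac{G}{\beta-2}\ \ge\ \frac{L}{\beta-2}\ >\ \frac{|S|}{R_S-1}.$$
The left side is an integer, so it is at least $\tau$. Hence $G\le T_\infty-\tau\le H$. ∎

*Remark 2:* The simulations in [1] use 10.8 kJ batteries, a 3 W transmitter and efficiencies of at most 0.03. With one-minute slots, one may take $\beta=2000$. The fraction in Theorem 2 then exceeds 99.9%, for any number of nodes.

### C. Extension to tree topology

As observed in [1], a fixed routing tree only adds the cost of relayed traffic to the constants $f_i$. Theorems 1 and 2 allow arbitrary positive $f_i$, so they hold for such trees as well.

## V. PERFORMANCE LIMITS

We assess ABC by worst-case constructions rather than by simulation. The first limit applies to all schedules, and the second to efficient algorithms.

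### A. Tightness of the lifetime bound

**Theorem 3:** For every $\beta\ge2$ and $\varepsilon>0$, there are overloaded networks with $E_i(0)=B_i=\beta\alpha_i$ and arbitrarily large $T_\infty$ such that
$$T^*\le\left(\frac{\beta-2}{\beta-1}+\varepsilon\right)T_\infty .$$

*Proof:* Fix $N\ge2$ and positive numbers $\rho_1,\dots,\rho_N$ with sum one, such that $1,\rho_1,\dots,\rho_{N-1}$ are linearly independent over $\mathbb Q$. Let $r_i=\rho_i$ for $i<N$ and $r_N=\rho_N+\eta$, where $0<\eta\le\min_i\rho_i$. Then $R=1+\eta$, and every proper subset $A$ of the nodes has $R_A\le1$.

For $A=\{i:P_i(t)>0\}$, we have $P(t)\le R_At-|A|(\beta-1)$. Proposition 1 therefore gives
$$T_\infty\ge\lfloor N(\beta-1)/\eta\rfloor. \tag{14}$$

Kronecker's theorem [16, Ch. XXIII] states that, under the above independence, the positive integer multiples of $(\rho_1,\dots,\rho_{N-1})$ are dense in $(\mathbb R/\mathbb Z)^{N-1}$. Put $\gamma=1/(4N)$. By compactness, there is an integer $M$ such that every point of this torus is at distance less than $\gamma$, in each coordinate, from one of the first $M$ multiples. This $M$ does not depend on $\eta$.

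Consider any schedule, and let $T$ be its lifetime. The total energy $F(t)=\sum_ie_i(t)$ falls by at least $\eta$ per slot. By (3), the total overflow up to time $T$ is at most $N\beta$.

Divide the first $T$ slots into blocks of length $M$ and a shorter remainder. Call a block *quiet* if its total overflow is below $\gamma$. At most $N\beta/\gamma$ blocks are not quiet.

Let a quiet block start at time $u$. For $1\le m\le M$ and $i<N$, the energy $e_i(u+m)$ differs modulo one from $e_i(u)-m\rho_i$ by less than $\gamma$. Hence, for any real $y$, there is such an $m$ for which all these $N-1$ energies are at distance less than $2\gamma$ from $y$ modulo one. We use two values of $y$.

- For $y=\beta+2\gamma$, these energies lie in $(\beta,\beta+4\gamma)+\mathbb Z$. They are at most $\beta$, so they are below $\beta-1+4\gamma$. At that time, $F\le N(\beta-1)+2$.
- For $y=-2\gamma$, they lie in $(-4\gamma,0)+\mathbb Z$. They are nonnegative, so they exceed $1-4\gamma$. At that time, $F\ge N-2$.

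Choose a time $t_1$ of the first kind in the first quiet block, and a time $t_2$ of the second kind in the last quiet block. Then $\eta(t_2-t_1)\le N(\beta-2)+4$, and so
$$T\le\frac{N(\beta-2)+4}{\eta}+M\left(\frac{N\beta}{\gamma}+3\right).$$
This bound also holds if no block is quiet. Together with (14), it gives
$$\limsup_{\eta\to0}\frac{T^*}{T_\infty}\le\frac{\beta-2+4/N}{\beta-1}.$$
Take $N$ large and then $\eta$ small. ∎

### B. Hardness of approximation

**Theorem 4:** Fix $\beta>0$ and $0<\theta\le1$ such that either

(a) $\beta\ge2$ and $\theta>\beta/(\beta+1)$, or

(b) $\beta<2$.

Unless P = NP, no algorithm with running time polynomial in the input length and $T_\infty$ attains lifetime $\lfloor\theta T^*\rfloor$ on all overloaded networks with rational data and $B_i\ge\beta\alpha_i$. This holds even for unary input. In case (b), it is also strongly NP-hard to decide whether a network with $B_i\ge\beta\alpha_i$ has a schedule of infinite lifetime.

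*Proof:* The following problem is strongly NP-complete [15]. Given positive integers $v_1,\dots,v_n,c$ with $\sum_jv_j+n(n+1)=nc$, decide whether there are permutations $\sigma,\mu$ of $\{1,\dots,n\}$ with $v_j+\sigma_j+\mu_j=c$ for all $j$.

Put $a_j=v_j+n+1-c$ and $\pi_j=n+1-\mu_j$. Then $\sum_ja_j=0$, and the question is whether there are permutations $\sigma,\pi$ with
$$\pi_j=\sigma_j+a_j\qquad(1\le j\le n). \tag{15}$$
We may assume $|a_j|<n$, since otherwise the answer is no. In both constructions below, the number of nodes and all numerators and denominators are polynomial in $n$.

***Case (a).*** By increasing $\beta$ slightly, we may assume that it is rational. Choose a constant integer $K\ge4\beta$ with $\theta(K+(K-1)/\beta)>K+4$, and put $M=Kn$. There are $M+1$ nodes, all of capacity $\beta$:

| Nodes | Rate | Initial energy |
|---|---|---|
| one starter | $1/(2M)$ | $0$ |
| matching nodes $j=1,\dots,n$ | $r_j=\beta/(M+a_j)$ | $\beta-1+nr_j$ |
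| $M-n$ fillers | $\beta/M$ | $\beta$ |

We have $1/r_j\ge(M-n)/\beta\ge3n$. So the initial energy of matching node $j$ is at most $\beta$, and its initial expiry $M+a_j+n-1/r_j$ lies in $[n,M]$. Fillers have initial expiry $M$. Also $R\ge\beta(1-1/K)\ge7/4$, so $T_\infty=O(n)$.

By (4), a first charge in slot $u$ sets the expiry to
$$M+a_j+\min\{u,n\}\ \text{ for matching node }j,\qquad M+\min\{u,M/\beta\}\ \text{ for a filler}. \tag{16}$$

*Suppose that (15) is solvable.* Charge the starter in slot 0, which keeps it alive until time $2M$. Charge matching node $j$ in slots $\sigma_j$ and $M+\pi_j$. Index the fillers by $u=n+1,\dots,M$, and charge filler $u$ in slots $u$ and $M+u$.

All first charges are on time. By (16), so are the second charges of the matching nodes and of the fillers with $u\le M/\beta$. Each of these second charges adds at least $(M-n)/\beta$ to an expiry above $M$. The other fillers already have expiry $M+M/\beta$. Hence $T^*\ge\lfloor M+(M-n)/\beta\rfloor$, and the choice of $K$ gives $\lfloor\theta T^*\rfloor>M+2n$.

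*Conversely, suppose that a schedule has lifetime above $M+2n$.* Every initial expiry is at most $M$. So each of the $M+1$ nodes is charged exactly once in slots $0,\dots,M$, say node $i$ in slot $u_i$. The starter takes slot 0.

Let $D$ consist of the matching nodes and the fillers with $u_i\le2n$. By (16), each $i\in D$ receives its second charge in a slot $M+u_i'$ with $1\le u_i'\le2n$. Thus $|D|\le2n$. But $D$ contains all $2n$ nodes with $1\le u_i\le2n$. Consequently, both $(u_i)_{i\in D}$ and $(u_i')_{i\in D}$ enumerate $\{1,\dots,2n\}$.

By (16), the fillers in $D$ satisfy $u_i'\le u_i$, and the matching nodes satisfy
$$u_j'\le\min\{u_j,n\}+a_j\le u_j+a_j.$$
Summing over $D$ and using $\sum_j a_j=0$ shows that all these inequalities are equalities. So the matching nodes have $u_j\le n$, and the fillers in $D$ take the values $n+1,\dots,2n$ in both enumerations. Hence $\sigma_j=u_j$ and $\pi_j=u_j'$ solve (15).

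The supposed algorithm therefore survives beyond time $M+2n$ exactly when (15) is solvable. This proves case (a).

***Case (b).*** We will force $M-n$ blocking nodes to occupy the slots $n+1,\dots,M$. The matching nodes can then survive this interval only by solving (15).

Choose a constant integer $K\ge3$ with $2-2/K\ge\beta$, and put
$$q=12Kn,\qquad p=Kq,\qquad M=p-q,\qquad J=M-n.$$
Call an integer *reserved* if its residue modulo $q$ lies in $\{0,\dots,2n-1\}$, and *open* otherwise. An interval of at most $p$ integers contains at most $2Kn$ reserved ones.

Let $y_1<\dots<y_J$ be the $J$ largest open integers below $M$. Then $y_1\ge-2Kn$. Define
$$p_i=p-\frac{M-y_i}{2K},\qquad t_i=2Kp+y_i=M+2Kp_i,\qquad Z=t_J.$$
Since $0<M-y_i\le p$, we have $M+q/2\le p_i<p$. Consider the disjoint sets of slots
$$V_1=\{1,\dots,n\}\cup\{M+mq+h: m\ge0,\ 1\le h\le n\},$$
$$V_2=\{n+1,\dots,M\}\cup\{mp+y_i:1\le m\le2K,\ 1\le i\le J\}.$$
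The slots $mp+y_i$ are open and larger than $M$. They increase lexicographically in $(m,i)$, because $y_J-y_1<p$.

With $\Lambda=q(Z+1)$, the nodes are as follows.

| Nodes | Rate | Capacity | Initial energy |
|---|---|---|---|
| matching, $j=1,\dots,n$ | $1/q$ | $(M+a_j)/q$ | $(M-q+n+a_j)/q$ |
| blocking, $i=1,\dots,J$ | $1/p_i$ | $1+(M-n-1)/p_i$ | $M/p_i$ |
| padding, one for each $u\in\{0,\dots,Z\}\setminus(V_1\cup V_2)$ | $1/(2\Lambda)$ | $2$ | $u/(2\Lambda)$ |

Every capacity is at least $2-2/K$ and at least the initial energy. Suppose that blocking node $i$ has received $m$ charges without overflow. Its next charge, in slot $u$, is on time and free of overflow exactly when
$$n+1\le u-mp_i\le M. \tag{17}$$

*Suppose that (15) is solvable.* We construct a schedule of infinite lifetime. All capacities exceed one, so an on-time charge in slot $u$ leaves a node of rate $r$ with expiry at least $u+1/r$.

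Charge matching node $j$ in slot $\sigma_j$. This is on time, and by (4) the expiry becomes $M+\pi_j$. Then charge the node in the slots $M+mq+\pi_j$, $m\ge0$. These charges are all on time, and together the matching nodes use exactly $V_1$.

Charge blocking node $i$ in slot $n+i$ and in the slots $mp+y_i$, $1\le m\le2K$. The first charge satisfies (17). For the others,
$$mp+y_i-mp_i=y_i+\frac{m(M-y_i)}{2K}.$$
This increases with $m$ and equals $M$ at $m=2K$. At $m=1$, it is at least $-2Kn+q/3\ge n+1$. So (17) holds throughout.

The last of these charges occupy the consecutive open slots $t_1,\dots,t_J$. From then on, serve the blocking nodes cyclically in the open slots. Any $M+q/2$ consecutive slots contain at least $J$ open ones, so the gaps of node $i$ are at most $M+q/2\le p_i$.

Finally, charge padding node $u$ in slot $u$ and in the slots $m\Lambda+qu$, $m\ge1$. The latter are distinct multiples of $q$ beyond $Z$, so no other node uses them. All gaps are below $2\Lambda$. Hence no node ever dies.

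*Conversely, suppose that a schedule has lifetime above $Z$.* We first show that $P(t_i)=t_i$ for each $i$, by counting the nominal deadlines below $t_i$.

- Matching node $j$ has the deadlines $M+mq+n+a_j$, $m\ge-1$. The first is below $t_i$. For $m\ge0$, the deadline lies in the same run of reserved integers as the slots $M+mq+h$, $1\le h\le n$. Since $t_i$ is open, the matching nodes contribute $|V_1\cap[0,t_i)|$.
- Blocking node $k$ has the deadlines $M+mp_k$, $m\ge0$, and the one with $m=2K$ is $t_k$. Since $|t_k-t_i|<M+2Kn<p_k$, this node contributes $2K+\mathbf 1_{\{k<i\}}$. The total is $|V_2\cap[0,t_i)|$.
- The padding nodes contribute one for each remaining slot before $t_i$.

Thus $P(t_i)=t_i$. Every node $k$ needs at least $P_k(t_i)$ charges before time $t_i$, so it receives exactly that many. For blocking node $i$, (3) now reads
$$e_i(t_i)=\frac{M}{p_i}+2K-W_i(t_i)-\frac{t_i}{p_i}=-W_i(t_i).$$
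Hence this node has not overflowed. By (17), its first charge lies in $\{n+1,\dots,M\}$, and the $J$ blocking nodes fill these slots. Padding node 0 must take slot 0.

The matching nodes have initial expiries below $M$. So their first charges occupy the slots $1,\dots,n$, in some order $\sigma$. By (4), their second charges lie in distinct slots $M+\pi_j$ with $1\le\pi_j\le\sigma_j+a_j$. Therefore
$$\frac{n(n+1)}2\le\sum_j\pi_j\le\sum_j(\sigma_j+a_j)=\frac{n(n+1)}2.$$
It follows that $\pi$ is a permutation and that (15) holds.

We have shown that the lifetime can be infinite if (15) is solvable, and that $T^*\le Z$ otherwise. This proves the last assertion of the theorem.

To obtain an overloaded network, put $Z'=\lceil(Z+1)/\theta\rceil$ and add a node of rate 2 whose capacity and initial energy are $2Z'$. This node lives until time $Z'$ without any charge, and it forces $T_\infty\le2Z'$. Now $\lfloor\theta T^*\rfloor>Z$ if (15) is solvable, and $T^*\le Z$ otherwise. This proves case (b). ∎

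## VI. CONCLUSIONS AND FUTURE WORKS

We studied the charging model of [1] with finite batteries. Batteries that hold two charges and initially have room for one lose no lifetime compared with infinite batteries. For arbitrary initial energies and batteries of $\beta\ge2$ charges, the fraction of the lifetime that can always be retained is exactly $(\beta-2)/(\beta-1)$, up to rounding, and ABC attains it.

Two questions about approximating $T^*$ remain open. For $\beta>2$ and assuming P ≠ NP, the best fraction achievable in time polynomial in the input length and $T_\infty$ lies between $(\beta-2)/(\beta-1)$ and $\beta/(\beta+1)$. We have not closed this gap of $2/(\beta^2-1)$. For $\beta=2$, we do not know whether a positive constant fraction is achievable on overloaded networks with arbitrary initial energies.
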